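# ON THE SNR THRESHOLD FOR APPROXIMATING THE ML VALUE IN HEAVILY OVERLOADED QAM SYSTEMS UNDER A LATTICE ASSUMPTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On a Rayleigh channel with at least as many receive as transmit antennae, the semidefinite relaxation (SDR) detector for $4^q$–QAM is known to approximate the maximum–likelihood (ML) value within a constant factor at sufficiently low signal–to–noise ratio (SNR). We determine how far such a guarantee extends when the restriction on the antennae is removed. For $n$ transmit and $m$ receive antennae, write the SNR as $\kappa\rho_*$, where $\rho_*=\pi m/(4n(2^q-1)^2)$. For all $m,n$ and every $\kappa<1$, the SDR detector has ratio $1+O_\kappa(m/n)$, except with probability exponentially small in $\min\{m,n\}$. We then show that no polynomial–time detector can improve the constant $\pi/4$. This lower bound concerns heavily overloaded systems ($q$ fixed, $m\log m\ll n\le\mathrm{poly}(m)$, SNR in a polynomial range). It assumes that worst–case lattice problems are hard to approximate within polynomial factors, even with advice. Under these conditions, the best achievable ratio for $\kappa>1$ is $\exp((2h(\kappa)+o(1))n/m)$ with an explicit $h(\kappa)>0$, and the SDR detector attains it. If also $n\gg m^2$, we determine the critical window.

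***Index Terms***— Multiple–Input Multiple–Output (MIMO) Detection, Quadrature Amplitude Modulation (QAM), Semidefinite Relaxation, Hardness of Approximation, Sharp Threshold

## 1. INTRODUCTION

ML detection over a MIMO channel is NP–hard in the worst case [20], but this says little about random channels. For those, one can ask how close an efficient detector comes to the optimal log–likelihood value. Kisialiou and Luo [7] proved a constant factor for the SDR detector with binary symbols. So [14] obtained a constant factor for $4^q$–QAM, provided that $m\ge n$ and that the SNR is below
$$\rho_0=\frac{3}{2(64q(4^q-1)-3)}.$$
He treated phase–shift keying in [15, 16], and observed in [16] that at low SNR every detector achieves some constant factor. Other analyses concern error rates or exact recovery (see, e.g., [17, 13]). These works leave open how large the SNR can be, and how small the ratio, if any polynomial–time detector and any number of antennae are allowed.

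We answer this question for heavily overloaded systems, under a standard lattice assumption. First, we extend the guarantee of [14] unconditionally to all $m,n$ and to every SNR below $\rho_*$ (Theorem 1). For square 16–QAM systems, $\rho_*$ lies about 20 dB above $\rho_0$. Our main result is a matching lower bound. Suppose that $m\log m\ll n\le\mathrm{poly}(m)$, with fixed $q$ and SNR in a polynomial range. As the SNR crosses $\rho_*$, the best polynomial–time ratio jumps from $1+o(1)$ to $\exp(\Theta(n/m))$. We find the constant in the exponent and show that the SDR detector achieves it (Theorem 2). When $n\gg m^2$, the SDR detector is optimal instance by instance: outside an event of vanishing probability, either it is within $1+o(1)$ of the ML value, or any given efficient detector is off by a factor of $e^{\sqrt m}$ (Theorem 3).

The lower bound has two parts. The first is that efficient detectors cannot make the residual smaller than an inverse polynomial. This follows the approach of Ajtai [1] and, most closely, of Vafa and Vaikuntanathan [19], who treat real Gaussian matrices with target zero. We adapt a reduction that they sketch in their Section 1.1.3. We do not use the reduction to MIMO decoding proposed in [4], which is questioned in [8].

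The second part, which locates the threshold, is the exact exponent of the ML value. For real matrices and target zero, sharp asymptotics are due to Turner, Meka and Rigollet [18]. Nonzero targets are treated in [2, 3], without the exact exponent, and within distance about $\sqrt n$ of the mean when the matrix entries have unit variance. We need targets at distance of order $n$, all the way to the boundary of the convex hull of the noiseless signals. We reach them by combining an exponential tilt with Neeman's noise stability inequality [12]. The idea of setting columns aside to repair a residual goes back to Dyer and Frieze [5].

## 2. PRELIMINARIES

### 2.1. The MIMO Detection Problem

We use the channel model of [14], but $n$ and $m$ now count complex dimensions and need not satisfy $m\ge n$:
$$y=A\bar x+v,\qquad A=\sqrt{\rho/n}\,H. \tag{1}$$
The entries of $H\in\mathbb C^{m\times n}$ and $v\in\mathbb C^m$ are independent $\mathcal{CN}(0,1)$ variables. Put $L=2^q-1$, $\mathcal A=\{\pm1,\pm3,\dots,\pm L\}$ and $\mathcal S=\mathcal A+j\mathcal A$. The transmitted vector $\bar x\in\mathcal S^n$ is arbitrary. All our bounds are uniform in $\bar x$, so it may also be random and independent of $(H,v)$. We identify $x\in\mathbb C^n$ with $(\Re x,\Im x)\in\mathbb R^{2n}$ and write $x_1,\dots,x_{2n}$ for its real coordinates.

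The ML problem is:
$$v_{ml}=\min_{x\in\mathcal S^n}f(x),\qquad f(x)=\|y-Ax\|_2^2=\|v-A(x-\bar x)\|_2^2. \tag{2}$$
A detector $D$ with output $\hat x\in\mathcal S^n$ has value $v_D=f(\hat x)$ and *approximation ratio* $v_D/v_{ml}$. We measure the SNR by:
$$\kappa=\frac{\rho}{\rho_*},\qquad \rho_*=\frac{\pi m}{4L^2n}. \tag{3}$$

### 2.2. The Semidefinite Relaxation Detector

The detector studied in [14] uses the relaxation of Mao et al. [10]; see [9] for equivalent relaxations. Write $x=\sum_{l=1}^q2^{l-1}b^l$ with $b=(b^1,\dots,b^q)\in\{\pm1\}^{2qn}$. Then $f(x)=(b,1)^TQ(b,1)$, where $Q\succeq\mathbf 0$ is the Gram matrix obtained by expanding (2). The relaxation is:
$$v_{sdp}=\min\{\mathrm{tr}(QX):\mathrm{diag}(X)=\mathbf 1,\ X\succeq\mathbf 0\}\le v_{ml}.$$
The detector computes a feasible $X$, of which we require only that $\mathrm{tr}(QX)\le v_{sdp}+\rho m$. Let $\hat u=(u,1)$ be the last column of $X$. The detector draws $2m$ independent vectors $b$, each having independent entries and mean $u$, and returns the best one. Its value is denoted by $v_{sdr}$. The following is an additive form of [14, (10)–(11)].

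**Fact 1** *With probability at least $1-2e^{-m/4}$, we have:*
$$v_{sdr}-v_{ml}\le10L^2\rho m\le 8\kappa m^2/n.$$

**Proof** Since $X\succeq\hat u\hat u^T$, the expected value of one sample is at most:
$$\hat u^TQ\hat u+\sum_{i\le2qn}Q_{ii}\le v_{ml}+\rho m+\tfrac23(4^q-1)\|A\|_F^2 .$$
We have $4^q-1\le3L^2$, and $\|A\|_F^2\le2\rho m$ except with probability $(2/e)^{mn}\le e^{-m/4}$. On this event, the excess of one sample over $v_{ml}$ is nonnegative and has mean at most $5L^2\rho m$. By Markov's inequality, all $2m$ excesses are above $10L^2\rho m$ with probability at most $4^{-m}$. $\square$

### 2.3. Efficient Detectors and Lattice Problems

**Definition 1** *A sequence of systems indexed by $m\to\infty$ is* heavily overloaded *if $q$ is fixed and, for some fixed integer $C\ge1$:*
$$m\ln n=o(n),\qquad n\le m^C,\qquad n^{-C}\le\rho\le n^C .$$

For such a sequence we have $n^{O(m)}=e^{o(n)}$ and $n^{O(1)}=e^{o(n/m)}$, which we use freely. We write $\kappa_m=\rho/\rho_*$, and "w.h.p." means with probability tending to 1.

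An *efficient detector* is a randomized algorithm that reads the entries of $(H,y)$ rounded to $\mathrm{poly}(m)$ bits and runs in $\mathrm{poly}(m)$ time. It may use $\mathrm{poly}(m)$ bits of advice that depend only on $m$. The SDR detector is an example.

Given a basis of a $d$–dimensional lattice, the problem $\mathrm{SIVP}_\gamma$ asks for $d$ linearly independent lattice vectors whose maximum length is within a factor $\gamma$ of the smallest possible. Our computational lower bounds rest on the following standard assumption.

**Assumption 1** *For every constant $c$, no randomized polynomial–time algorithm with polynomial advice solves $\mathrm{SIVP}_{d^c}$ in the worst case for infinitely many dimensions $d$.*

**Fact 2** ([11, 6], following [1]) *Let $\ell$, $\beta$ and the prime $p$ be polynomially bounded in $m$, with $p\ge\beta\cdot\omega(\sqrt{m\log m})$. Suppose that an algorithm, given a uniform $F\in\mathbb Z_p^{m\times\ell}$, finds with non–negligible probability a nonzero $z\in\mathbb Z^\ell$ with $Fz\equiv0\pmod p$ and $\|z\|_2\le\beta$. Then, using it as an oracle, one can solve $\mathrm{SIVP}_\gamma$ with $\gamma=\beta\cdot\tilde O(\sqrt m)$ on every $m$–dimensional lattice in randomized polynomial time.*

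## 3. ANALYSIS OF THE APPROXIMATION RATIO

By Fact 1, the SDR detector has a good ratio whenever $v_{ml}$ is large. We shall show that $v_{ml}$ is large below $\rho_*$, that it becomes exponentially small in $n/m$ above $\rho_*$, and that efficient detectors cannot follow it there.

### 3.1. The Direction of the Noise

Let $w=v/\|v\|_2$, let $\Pi=I-ww^*$, and let $g\in\mathbb R^{2n}$ be the real form of $\sqrt2H^*w$. Given $v$, the vector $g$ is standard Gaussian and independent of $\Pi A$. Set:
$$\theta=\sqrt{\rho/(2n)},\qquad r_*=L\sqrt{2/\pi},\qquad\text{so that}\qquad 2n\theta r_*=\sqrt{\kappa m}. \tag{4}$$
For $z=x-\bar x$, we split the residual into its components along $w$ and orthogonal to $w$:
$$f(x)=\big(\|v\|_2-\theta g^Tz\big)^2+\theta^2\Big(\sum_{i=1}^n(g_iz_{n+i}-g_{n+i}z_i)\Big)^2+\|\Pi Az\|_2^2. \tag{5}$$
Given $(v,g)$, the vector $\Pi Az$ has $m-1$ independent $\mathcal{CN}(0,\rho\|z\|_2^2/n)$ coordinates in $w^\perp$. A nonzero difference $z$ of two points of $\mathcal S^n$ has $\|z\|_2^2\ge4$, and hence satisfies:
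$$\Pr\big(\|\Pi Az\|_2\le\delta\mid v,g\big)\le\big(n\delta^2/(4\rho)\big)^{m-1}. \tag{6}$$
The threshold is governed by the sign of:
$$\Delta=\|v\|_2-\sqrt{\kappa m}.$$

**Proposition 1** *For every $t>0$, we have $\sqrt{v_{ml}}\ge\Delta-t$ with probability at least $1-\exp(-t^2n/(2\pi\kappa m))$.*

**Proof** By (5), we have $\sqrt{v_{ml}}\ge\|v\|_2-\psi(g)$, where:
$$\psi(g)=\theta\max_{x\in\mathcal S^n}g^T(x-\bar x)=\theta\big(L\|g\|_1-g^T\bar x\big).$$
By (4), the mean of $\psi(g)$ is $\sqrt{\kappa m}$. Its Lipschitz constant is at most $2L\theta\sqrt{2n}=\sqrt{\pi\kappa m/n}$. The claim follows from Gaussian concentration. $\square$

Call a random vector $x\in\mathcal S^n$ *local* if each $x_i$ is a function of $v$, of $g_i$, and of its own independent random seed.

**Proposition 2** *If $x$ is local, then:*
$$\mathbb E[f(x)\mid v]\le\Big(\|v\|_2-\theta\sum_{i=1}^{2n}\mathbb E[g_ix_i\mid v]\Big)^2+12L^2\rho m.$$

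**Proof** Condition on $v$. The pairs $(g_i,z_i)$ are independent of each other and of $\Pi A$. Moreover, $|z_i|\le2L$ and $\mathbb E[g_iz_i]=\mathbb E[g_ix_i]$. We bound the three terms of (5) in turn.

In the first term, $\theta g^Tz$ has variance at most $\theta^2\cdot2n\cdot4L^2=4L^2\rho$. In the second, the $n$ summands are independent and centered, with variance at most $16L^2$, so this term has mean at most $8L^2\rho$. The third term has mean at most $8L^2\rho(m-1)$. These three bounds add up to at most $12L^2\rho m$. $\square$

### 3.2. The Optimal ML Value

Local vectors give residuals of polynomial size. To go much lower, we use the following extension of Borell's noise stability theorem. Here $\Phi$ is the standard normal distribution function.

**Fact 3** (Neeman [12]) *Let $M$ be a positive semidefinite matrix with unit diagonal and nonnegative entries, and let $Z\sim\mathcal N(0,M)$. Let $(X_i)$ be centered, jointly Gaussian vectors in $\mathbb R^d$ with $\mathbb E[X_iX_l^T]=M_{il}I_d$. If a Borel set $E\subset\mathbb R^d$ has standard Gaussian measure $\Phi(t)$, then:*
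$$\Pr(X_i\in E\text{ for all }i)\le\Pr(\max_iZ_i\le t).$$

The bound depends neither on the dimension nor on the shape of $E$. It can therefore be applied to the complement of a union of exponentially many tiny balls.

**Proposition 3** *Reserve $2k$ transmit antennae, and put $\sigma^2=4\rho k/n$. Let $x^1,\dots,x^N\in\mathcal S^n$ agree with $\bar x$ on the reserved antennae, and be chosen without reference to the reserved columns of $A$. Condition on these vectors, on $v$, and on the other columns. Suppose that the residuals $y-Ax^l$ have norm at most $R$, that they are pairwise more than $2\delta$ apart, and that:*
$$\ln N+m\ln\frac{\delta^2}{m\sigma^2}-\frac{(R+\delta)^2}{\sigma^2}\ge-\frac{k}{8\pi}. \tag{7}$$
*Then $v_{ml}\le\delta^2$ with conditional probability at least $1-e^{-k/(8\pi)}$.*

**Proof** The residuals $v-A(x^l-\bar x)$ do not involve the reserved columns. Let $B\subset\mathbb C^m$ be the union of the closed balls of radius $\delta$ around them. These balls are disjoint, and each has volume $\pi^m\delta^{2m}/m!$. By (7), the $\mathcal{CN}(0,\sigma^2I)$–measure $\nu$ of $B$ satisfies:
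$$\nu\ge\frac{N\delta^{2m}}{m!\,\sigma^{2m}}\,e^{-(R+\delta)^2/\sigma^2}\ge e^{-k/(8\pi)}.$$

On each reserved antenna, fix a change of $+2$ or $-2$ in the real part that keeps the symbol of $\bar x$ in $\mathcal S$. Group the reserved antennae into $k$ pairs. The two changes available in pair $i$ add vectors $a_{i,0}$ and $a_{i,1}$, respectively, to $Ax$. These $2k$ vectors are independent $\mathcal{CN}(0,(4\rho/n)I)$. For $\omega\in\{0,1\}^k$, put $X_\omega=\sum_ia_{i,\omega_i}$. If some $X_\omega$ lies in $B$, then making the corresponding changes to one of the $x^l$ gives a vector of value at most $\delta^2$.

As real vectors, and after a common scaling, the $X_\omega$ satisfy the hypothesis of Fact 3 with $M_{\omega\omega'}=|\{i:\omega_i=\omega_i'\}|/k$. We take $E$ to be the complement of $B$. With independent standard normal variables $\xi_{i,0},\xi_{i,1}$, this gives:
$$\Pr(X_\omega\notin B\text{ for all }\omega)\le\Pr\Big(\frac1{\sqrt k}\sum_{i=1}^k\max\{\xi_{i,0},\xi_{i,1}\}\le\Phi^{-1}(1-\nu)\Big).$$
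Now $\Phi^{-1}(1-\nu)\le\sqrt{2\ln(1/\nu)}\le\frac12\sqrt{k/\pi}$. The normalized sum has mean $\sqrt{k/\pi}$ and is a 1–Lipschitz function of the $\xi$'s. By Gaussian concentration, the last probability is at most $e^{-k/(8\pi)}$. $\square$

We next define the exponent. For $\xi\sim\mathcal N(0,1)$, $\lambda\ge0$ and $s\in\mathcal A$, put:
$$\Lambda(\lambda)=\mathbb E\ln\sum_{s\in\mathcal A}e^{\lambda\xi s},\qquad \mu_\lambda(s\mid\xi)=\frac{e^{\lambda\xi s}}{\sum_{s'\in\mathcal A}e^{\lambda\xi s'}}.$$

**Definition 2** *Set $h(\kappa)=0$ for $0\le\kappa<1$, and:*
$$h(\kappa)=\inf_{\lambda\ge0}\big\{\Lambda(\lambda)-\lambda r_*/\sqrt\kappa\big\}\qquad\text{for }1\le\kappa\le\infty. \tag{8}$$

As $\lambda\to\infty$, the nonnegative quantity $\Lambda(\lambda)-\lambda r_*$ tends to 0 by dominated convergence. Thus $h(1)=0$.

If $s\sim\mu_\lambda(\cdot\mid\xi)$, then $\Lambda'(\lambda)=\mathbb E[\xi s]$, which increases strictly and continuously from $0$ to $r_*$. For $\kappa>1$, the infimum in (8) is therefore attained at a unique $\lambda=\lambda_\kappa$, at which:
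$$\mathbb E[\xi s]=r_*/\sqrt\kappa,\qquad h(\kappa)=\mathbb E[-\ln\mu_\lambda(s\mid\xi)]. \tag{9}$$
In particular, $h$ is positive and continuous on $(1,\infty]$, with $h(\infty)=q\ln2$.

**Proposition 4** *For a heavily overloaded sequence with $\kappa_m\to\kappa\in[0,\infty]$, we have:*
$$\frac mn\ln v_{ml}\to-2h(\kappa)\quad\text{in probability}.$$

**Proof** Note that $\|v\|_2^2/m\to1$ in probability. Write $h=h(\kappa)$.

*Lower bound.* For $\kappa<1$, Proposition 1 gives $v_{ml}\ge1$ w.h.p. So let $\kappa\ge1$ and $\epsilon>0$. Choose $\lambda\ge0$ with $\Lambda(\lambda)-\lambda r_*/\sqrt\kappa\le h+\epsilon$, and set $\delta^2=\exp(-2(h+3\epsilon)n/m)$. By (4) and (5), every $x$ with $f(x)\le\delta^2$ belongs to the set:
$$T=\{x\in\mathcal S^n:g^Tx\ge2nr\},\qquad r=r_*\frac{\|v\|_2-\delta}{\sqrt{\kappa_mm}}+\frac{g^T\bar x}{2n}.$$
This set depends only on $(v,g)$, and $r\to r_*/\sqrt\kappa$ in probability. By the law of large numbers, we have w.h.p.:
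$$|T|\le e^{-2n\lambda r}\prod_{i=1}^{2n}\sum_{s\in\mathcal A}e^{\lambda g_is}\le e^{2n(h+2\epsilon)}.$$
Given $(v,g)$, by (5) and (6), each $x\in T\setminus\{\bar x\}$ has $f(x)\le\delta^2$ with probability at most $e^{-2n(h+3\epsilon)+o(n)}$. Also, $f(\bar x)=\|v\|_2^2>\delta^2$ w.h.p. The union bound now yields $v_{ml}>\delta^2$ w.h.p.

*Upper bound.* For $\kappa\le1$, it suffices that $v_{ml}\le\|v\|_2^2$. So let $\kappa>1$, and fix $\alpha\in(0,1)$ with $\kappa'=(1-\alpha)^2\kappa>1$. Put $h'=(1-\alpha)h(\kappa')$, fix $0<\epsilon<\min\{h',\alpha/(40\pi)\}$, and define:
$$k=\lfloor\alpha n/2\rfloor,\qquad N=\lceil e^{2n(h'-\epsilon)}\rceil,\qquad\delta^2=e^{-2h'n/m}.$$
Reserve $2k$ antennae. Let $x$ be the local vector that agrees with $\bar x$ on them and has $x_i\sim\mu_{\lambda_{\kappa'}}(\cdot\mid g_i)$ in the other $2(n-2k)$ real coordinates. Write $\mu(\cdot\mid g)$ for its conditional law. By (4) and (9):
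$$\frac{\|v\|_2-\theta\sum_i\mathbb E[g_ix_i\mid v]}{\sqrt{\kappa_mm}}=\frac{\|v\|_2}{\sqrt{\kappa_mm}}-\frac{1-2k/n}{\sqrt{\kappa'}}\to0$$
in probability. This includes the case $\kappa=\infty$. Since $\kappa_mm=4L^2\rho n/\pi$ and $m=o(n)$, Proposition 2 and Markov's inequality show that $f(x)/(\rho n)\to0$ in probability. By (9) and the law of large numbers, we also have $-n^{-1}\ln\mu(x\mid g)\to2h'$ in probability. Hence there is a deterministic $R$ with $R^2=o(\rho n)$ such that w.h.p.:
$$f(x)\le R^2\qquad\text{and}\qquad\mu(x\mid g)\le e^{-\epsilon n}/N. \tag{10}$$

Now draw $N$ copies $x^1,\dots,x^N$ of $x$ with independent seeds. Call $l$ *good* if $f(x^l)\le R^2$ and $\|A(x^l-x^{l'})\|_2>2\delta$ for all $l'\ne l$. We use (10) to bound the probability that another copy equals $x^l$, and (6) for the copies that differ from it. This gives:
$$\Pr(l\text{ is not good})\le o(1)+e^{-\epsilon n}+N(n\delta^2/\rho)^{m-1}=o(1),$$
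because the last term is $e^{-2\epsilon n+o(n)}$. By Markov's inequality, at least $N/2$ indices are good w.h.p.

Neither the copies nor the set of good indices depends on the reserved columns, so Proposition 3 applies to the good copies. We have $\sigma^2=(2\alpha+o(1))\rho$, $\delta\le1$ and $\rho n\to\infty$, and thus $(R+\delta)^2/\sigma^2=o(n)$. The left side of (7) is therefore at least:
$$2n(h'-\epsilon)-2nh'-o(n)=-2\epsilon n-o(n).$$
For large $m$ this exceeds $-k/(8\pi)$, by the choice of $\epsilon$. Thus $v_{ml}\le e^{-2h'n/m}$ w.h.p. Finally, $h'\to h$ as $\alpha\to0$. $\square$

### 3.3. The Value Reached by Efficient Detectors

The next proof hides a lattice problem in the low–order digits of the channel and the noise (cf. [19, Section 1.1.3]).

**Proposition 5** *Consider a heavily overloaded sequence, and let $\tau=n^{-C-7}$. Under Assumption 1, every efficient detector $D$ has $v_D>\tau^2$ w.h.p.*

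**Proof** Suppose instead that $\Pr(v_D\le\tau^2)\ge c>0$ for infinitely many $m$. We solve the problem in Fact 2 with $\ell=2n+1+m$, $\beta=n^2$ and a prime $p\in[n^3,2n^3]$. These parameters meet its hypotheses. The values of $n,\rho,p,\bar x$ are supplied as advice.

Consider the matrix:
$$G=[\,\Re A,\ -\Im A,\ \Re v\,]\in\mathbb R^{m\times(2n+1)}.$$
Its entries are independent centered Gaussians with standard deviations at least $n^{-C-1}$. For $x\in\mathcal S^n$, the nonzero integer vector $z=(x-\bar x,-1)$ satisfies $Gz=\Re(Ax-y)$. Hence:
$$\|Gz\|_2^2\le f(x),\qquad\|z\|_1\le4Ln+1. \tag{11}$$

Let $[F_1,F_2]$ be the given uniform matrix, where $F_2$ is $m\times m$. W.h.p. $F_2$ is invertible modulo $p$, and then $F'=F_2^{-1}F_1$ is uniform. Sample a matrix with the law of $G$, and write each entry as:
$$\tau(pa+b+t),\qquad a\in\mathbb Z,\quad b\in\{0,\dots,p-1\},\quad t\in[0,1).$$
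Replace the digit $b$ by the corresponding entry of $F'$, and call the resulting matrix $G'$. The integer matrix $K=\lfloor G'/\tau\rfloor$ satisfies $K\equiv F'\pmod p$.

The entries of $G'$ are independent. On each interval $[\tau pa,\tau p(a+1))$, the density of an entry is an average of values that the original Gaussian density takes on the same interval. The $L^1$ distance between the two densities is thus at most $\tau p$ times the total variation of the Gaussian density. This is at most $\tau p\,n^{C+1}\le2n^{-3}$. Summing over the $m(2n+1)$ entries shows that $G'$ and $G$ are within statistical distance $o(1)$.

Read $A$ and $\Re v$ from $G'$, sample $\Im v$ independently, form $y=A\bar x+v$, and run $D$. With probability at least $c-o(1)$, its output $x$ has $f(x)\le\tau^2$. In that case, put $z=(x-\bar x,-1)$ and $z'=-Kz\in\mathbb Z^m$. Then:
$$F_1z+F_2z'\equiv F_2(F'-K)z\equiv0\pmod p.$$
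Moreover, by (11):
$$\|z'\|_2\le\|G'z\|_2/\tau+\sqrt m\,\|z\|_1\le1+\sqrt m\,(4Ln+1).$$
So $(z,z')$ is a nonzero solution of norm $O(n^{3/2})$, which is at most $\beta$ for large $m$.

The procedure needs only $K$ and the rounded entries of $(H,y)$. In the true model, the real and imaginary parts of those entries have densities bounded by 1. Sampling and computing with polynomially many extra bits therefore changes the outcome with probability $o(1)$. By Fact 2, we have contradicted Assumption 1. $\square$

### 3.4. The Threshold

We begin with the positive result, which requires neither overloading nor Assumption 1.

**Theorem 1** *Let $m,n,q\ge1$ be arbitrary. Suppose that $\rho=\kappa\rho_*$ with $0<\kappa<1$, and put $\eta=1-\sqrt\kappa$. Then:*
$$\Pr\left[v_{sdr}\le\Big(1+\frac{32\kappa}{\eta^2}\cdot\frac mn\Big)v_{ml}\right]\ge1-4\exp\Big(-\frac{\eta^2\min\{m,n\}}{101}\Big).$$

**Proof** Let $t=\eta\sqrt m/4$. The Chernoff bound for $\|v\|_2^2$ gives $\Pr(\|v\|_2\le\sqrt m-t)\le e^{-2t^2}$. Together with Proposition 1, this yields $v_{ml}\ge\eta^2m/4$, except with probability $e^{-\eta^2m/8}+e^{-\eta^2n/(32\pi)}$. Now apply Fact 1. $\square$

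Our main result shows that no efficient detector can extend Theorem 1 to any $\kappa>1$, and gives the best ratio beyond the threshold.

**Theorem 2** *Consider a heavily overloaded sequence with $\rho/\rho_*\to\kappa\in[0,\infty]$, and fix $\epsilon>0$.*

*(a) The SDR detector satisfies w.h.p.:*
$$v_{sdr}/v_{ml}\le\exp\big((2h(\kappa)+\epsilon)\,n/m\big).$$
*If $\kappa<1$, then in fact $v_{sdr}/v_{ml}\to1$ in probability.*

*(b) Under Assumption 1, every efficient detector $D$ satisfies w.h.p.:*
$$v_D/v_{ml}\ge\exp\big((2h(\kappa)-\epsilon)\,n/m\big).$$
*In particular, if $\kappa>1$, then its ratio w.h.p. exceeds any fixed polynomial in $n$.*

**Proof** By Fact 1, we have $v_{sdr}/v_{ml}\le1+n^{O(1)}/v_{ml}$ w.h.p. By Proposition 5, we have $v_D/v_{ml}\ge n^{-O(1)}/v_{ml}$ w.h.p. Since $n^{O(1)}=e^{o(n/m)}$, both displayed bounds follow from Proposition 4. The claim for $\kappa<1$ follows from Theorem 1, and the claim for $\kappa>1$ from $h(\kappa)>0$. $\square$

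For example, any fixed SNR corresponds to $\kappa=\infty$. The optimal ratio in Theorem 2 is then $4^{(q+o(1))n/m}$.

At higher loads we can also describe the transition itself.

**Theorem 3** *Consider a heavily overloaded sequence with $n/m^2\to\infty$. Fix $\epsilon>0$, and let $\Delta=\|v\|_2-\sqrt{\kappa_mm}$.*

*(a) We have $\Pr\big[\Delta>0\text{ and }v_{sdr}>(1+\epsilon)v_{ml}\big]\to0$.*

*(b) Under Assumption 1, every efficient detector $D$ has $\Pr\big[\Delta\le0\text{ and }v_D\le e^{\sqrt m}v_{ml}\big]\to0$.*

*In particular, let $\rho=\rho_*(1+t/\sqrt m)$ with $t\in\mathbb R$ fixed, and choose any target ratio between $1+\epsilon$ and $e^{\sqrt m}$. Under Assumption 1, the largest limiting probability with which an efficient detector meets this target is $1-\Phi(t)$, and the SDR detector attains it.*

**Proof** By passing to subsequences, we may assume that $\kappa_m\to\kappa\in[0,\infty]$. If $\kappa\ne1$, then $\Delta$ has the sign of $1-\kappa$ w.h.p., and both parts follow from Theorem 2. So let $\kappa=1$, and fix a small $\zeta>0$. By the central limit theorem, $\|v\|_2-\sqrt m$ converges in law to $\mathcal N(0,1/4)$. Hence $\Pr(|\Delta|\le\zeta)\le2\zeta+o(1)$.

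By Proposition 1, outside an event of probability $o(1)$, the inequality $\Delta>\zeta$ implies $v_{ml}\ge\zeta^2/4$. By Fact 1, we have $v_{sdr}-v_{ml}\le8\kappa_mm^2/n=o(1)$ w.h.p. Letting $\zeta\to0$ proves (a).

For (b), condition on a noise vector with $\Delta<-\zeta$, and put:
$$n_1=\big\lfloor n\|v\|_2/\sqrt{\kappa_mm}\big\rfloor,\qquad k=\big\lfloor\zeta n/(4\sqrt m)\big\rfloor.$$
For large $m$ we have $n_1\le n-2k$. Reserve the last $2k$ antennae. Let $x_i=L\,\mathrm{sgn}(g_i)$ on both real coordinates of each of the first $n_1$ antennae, and let $x_i=\bar x_i$ elsewhere. This vector is local, and by (4):
$$0\le\|v\|_2-\theta\sum_i\mathbb E[g_ix_i\mid v]=\|v\|_2-\frac{n_1}{n}\sqrt{\kappa_mm}\le\frac{\sqrt{\kappa_mm}}{n}.$$
Proposition 2 gives $\mathbb E[f(x)\mid v]\le13L^2\rho m$. So with probability at least $1-\zeta$, we have $f(x)\le R^2$, where $R^2=13L^2\rho m/\zeta$.

Apply Proposition 3 with $N=1$ and $\delta^2=e^{-2\sqrt m}$. Since $(R+\delta)^2/\sigma^2=O(mn/k)=O(m^{3/2})$, the left side of (7) is at least $-O(m^{3/2})$. On the other hand, $k/m^{3/2}\to\infty$ because $n/m^2\to\infty$. Hence (7) holds, and $v_{ml}\le e^{-2\sqrt m}$ with conditional probability at least $1-\zeta-o(1)$, uniformly over such $v$. By Proposition 5, we have $v_D>\tau^2>e^{-\sqrt m}$ w.h.p. Letting $\zeta\to0$ proves (b).

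For the last assertion, note that $\Pr(\Delta>0)=\Pr(\|v\|_2^2>m+t\sqrt m)\to1-\Phi(t)$. $\square$

We close with two remarks on the scope of these results. First, at bounded SNR, an unbounded ratio requires an unbounded load $n/m$. Indeed, each residual $y-Ax$ is Gaussian with covariance at least $I$, so $\Pr(f(x)\le\delta^2)\le(e\delta^2/m)^m$. A union bound gives $v_{ml}\ge e^{-2}4^{-qn/m}m$ with probability at least $1-e^{-m}$. By Fact 1, the SDR detector then has a bounded ratio whenever $q$, $\rho$ and $n/m$ are bounded. Thus $\rho_*$ is the limit for guarantees that hold across all antenna configurations, and it is not a threshold when $m\ge n$.

Second, as in [14], the criterion is the value of (2) and not the probability of error. The SDR detector is also not the only one that is optimal in the sense of Theorems 2 and 3. The same holds for any efficient detector that obeys the additive bound of Fact 1.

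## 4. CONCLUSION

The approximation guarantee for the SDR detector holds for all antenna configurations at every SNR below $\pi m/(4n(2^q-1)^2)$. Under Assumption 1, no efficient detector can improve this threshold in heavily overloaded systems, or improve the exponent of the SDR detector's ratio above it. Our lower bound does not cover loads $n/m$ that tend to infinity but are $O(\log m)$, and that case remains open.
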